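# The Price of Periodic Wake-Ups: A Square-Root Law for Age-Optimal Target Wake Time with Arbitrary Service Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Target Wake Time (TWT) gives each Wi-Fi station an exactly periodic sequence of non-preemptive service periods (SPs). Schedules that minimize weighted Age of Information (AoI) under energy budgets are judged against a convex relaxation, which replaces disjointness of the SPs by a density constraint. We determine the exponent of the worst-case gap to that relaxation. Let the granularity $R$ be the longest SP divided by the shortest relaxed wake interval. For given SP durations and real-valued wake intervals, the worst-case relative gap is $R^{1/2+o(1)}$ as $R\to0$. The upper bound holds for arbitrary real durations, weights and budgets. It is attained by a deterministic scheduler whose running time is polynomial in the input size and $1/R$. Earlier guarantees for exactly periodic jobs of unequal lengths have order $R^{1/3}$. The lower bound, $\Omega(\sqrt{R/\log(1/R)})$, holds even for equal durations and reliable links, where aperiodic wake-ups lose at most $R$.

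**Index Terms:** Age of Information; Target Wake Time; perfectly periodic scheduling; relaxation gap; smooth numbers.

## I. Introduction

A TWT station sleeps between wake-ups that recur at a fixed interval. This saves energy, but it ties the stations together arithmetically. Two stations can avoid each other forever only if their intervals have a common divisor long enough to hold both SPs. Their ideal intervals, which are set by weights and batteries, have no reason to satisfy this condition.

Wang, Sheng and Zhang [1] formulated the resulting AoI problem. They proved approximation factors of 5.77 under a granularity assumption and 8.66 in general, both against a water-filling relaxation. Their simulations come much closer to that relaxation, and they identify packing certificates at high density as the most useful next step. We study the limit of this program: how close to the relaxation can any TWT schedule be guaranteed to come?

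Our contributions are as follows.

- **Obstruction** (Section IV). Many stations with unshared wake intervals force idle air time. Energy floors turn this into a relative loss of $\Omega(\sqrt{R/\log(1/R)})$ on suitable instances, whatever the schedule.
- **Algorithm** (Section V). Smooth-Lanes divides time into a few interleaved lanes with different base periods. It gives each station a multiple of a base period, with a multiplier that has only small prime factors.
- **Guarantee** (Section VI). For every $\delta>0$ and all sufficiently small $R$, the weighted AoI is within a factor $1+R^{1/2-\delta}$ of the relaxation at full density. The durations need not be equal, commensurable or of comparable size.

Unequal durations are the main difficulty. We need the arithmetic freedom of lanes that are only about $R^{-1/4}$ SPs wide. Ordinary packing may waste an SP at every lane boundary, for a loss of $R^{1/4}$. We show that every mix of durations admits an arithmetic progression of lane widths for which the loss is nearly the square of this. We then show that averaging over that progression suffices to find good periods.

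## II. Related Work

**AoI and TWT.** AoI was introduced in [2], and slot-by-slot scheduling for weighted AoI is studied in [3]. Our model, objective and relaxation come from [1]. That paper rounds periods to a single power-of-two grid, whose rounding loss does not vanish with $R$.

**Perfectly periodic scheduling.** The closest earlier work is by Bar-Noy, Nisgav and Patt-Shamir [4] for unit lengths, and by Brakerski, Nisgav and Patt-Shamir [5] for general lengths. They use nested round-robin schedules and obtain ratios of $1+O(R^{1/3})$. The lower bound in [5] has order $R$. Their models have no energy floors. The guarantee in [5] holds for every job at once, whereas our improvement concerns weighted sums of periods, which is the AoI objective.

**Pinwheel scheduling.** For unit jobs with only upper limits on their gaps, Gąsieniec et al. [6] achieve $1+O(\sqrt R)$. See [7], [8] for recent work. Serving a job early is harmless in that setting, while in ours a shorter period can violate an energy budget. Our initial rounding grid and pairing of octaves follow [4], [6].

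**Tools.** The lower bound is a quantitative form of the Mirsky–Newman and Davenport–Rado argument for exact covering systems [9]. Our folding step is linear grouping [10]. The use of sunflowers [11] to find equal subset sums goes back to Erdős and Sárközy [12]. We round with the Beck–Fiala theorem [13], in the spirit of [14]. The one deep input is Heath-Brown's estimate for gaps between smooth numbers [15]. His paper also counts near-coincidences of products, as our Lemma 5 does.

## III. System Model

Station $i$ has a given SP duration $d_i>0$. A schedule chooses a real wake interval $T_i$ and an offset $\phi_i$ such that the sets $[\phi_i,\phi_i+d_i)+T_i\mathbb Z$ are pairwise disjoint.

**Energy.** A duty budget $\rho_i\in(0,1]$ imposes the floor $T_i\ge T_i^{\min}=d_i/\rho_i$.

**Objective.** Suppose station $i$ has weight $w_i>0$ and its SPs succeed independently with probability $p_i$. By [1, Proposition 1], the weighted average AoI is
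$$J=\sum_i a_iT_i,\qquad a_i=w_i(1/p_i-1/2),$$
plus a constant for in-SP delays. That constant is at most $\sum_iw_id_i$, and including it changes none of our orders of magnitude. Weighted peak AoI has the same form with $a_i=w_i/p_i$. We write OPT for the infimum of $J$ over feasible schedules.

**Relaxation.** Disjointness implies $\sum_i d_i/T_i\le1$. Hence OPT is at least
$$J^*=\min\Big\{\sum_i a_i\tau_i:\ \sum_i d_i/\tau_i\le1,\ \tau_i\ge T_i^{\min}\Big\}.$$
The *granularity* of an instance is $\max_i d_i/\min_i\tau_i$ at the minimizer. When it is at most 1, the additional constraint $\tau_i\ge\max_k d_k$ in [1] is redundant. We study
$$\Gamma(R)=\sup\{\mathrm{OPT}/J^*-1:\ \text{granularity}\le R\}.$$

**Scope.** As in [1], each station has one agreement on one shared channel, and time is continuous. Our results are asymptotic, and we make no claim about performance at present network sizes.

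## IV. The Multi-Station Obstruction

Call a station *solitary* if no other station has the same wake interval.

**Lemma 1 (solitary stations force idle time).** Consider a feasible schedule with $d_i=1$ and all periods in $[m,2m)$. Suppose it has $h$ distinct periods and $k$ solitary stations. If $\Pi$ is the number of primes up to $m/2$, the idle fraction is at least
$$\frac{k(\Pi-h)}{\pi^2m^2}.$$

*Proof.* For a function $v$, let $\hat v(f)$ be the long-run mean of $v(t)e^{-2\pi\mathrm i ft}$. The indicator of station $i$'s SPs has coefficient zero unless $fT_i\in\mathbb Z$. When $fT_i\in\mathbb Z$ and $0<f\le1/2$, the coefficient has modulus
$$\frac{\sin\pi f}{\pi fT_i}\ge\frac1{\pi m}.$$

Fix a solitary station $j$ and a prime $b\le m/2$, and put $f=b/T_j$. Another station $i$ contributes at $f$ only if $bT_i/T_j$ is an integer. The ratio $T_i/T_j$ lies in $(1/2,2)$ and differs from 1, so its reduced denominator would have to be $b$. Each other period therefore rules out at most one prime.

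This leaves at least $k(\Pi-h)$ distinct frequencies at which exactly one station contributes. The indicator $I$ of idle time satisfies $|\hat I(f)|\ge1/(\pi m)$ at each of them. The idle fraction is the mean of $I^2$, so Bessel's inequality gives the claim. ∎

**Theorem 1 (lower bound).** There is an absolute $c>0$ such that $\Gamma(R)\ge c\sqrt{R/\ln(1/R)}$ for all sufficiently small $R$. The instances have equal durations and $p_i=1$.

*Proof.* Put $m=\lceil1/R\rceil$ and $k=\lfloor\sqrt{m\ln m}\rfloor$. All durations are 1. There are two kinds of station.

- The $k$ *priority* stations have $a_j=m/k$ and floors $m(5/4+j/(2k))$, for $0\le j<k$.
- The *bulk* stations have $a_i=1$ and floor $m$. We take as many as keep the density at the floors at most 1.

That density exceeds $1-1/m$. The floors solve the relaxation, so the granularity is $1/m$ and $J^*\le3m^2$.

Take a feasible schedule of cost $J^*+\xi m^2$. It suffices to show $\xi=\Omega(1/k)$, so assume $\xi\le1/(16k)$.

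*Many stations are solitary.* Call a priority station late if it exceeds its floor by at least $m/(2k)$. Call a bulk station late if its period is at least $5m/4$. There are at most $2\xi k^2\le k/8$ late priority stations and at most $4\xi m\le k/8$ late bulk stations. The other priority stations have distinct periods in $[5m/4,7m/4)$, which only late stations can share. At least $k/2$ of them are therefore solitary.

*There are few distinct periods.* Two stations with periods $T<T'$ have start-time differences that include a progression of step $T'-T$. This progression avoids $(-1,1)$, so $T'-T\ge2$. If the bulk stations use $b$ periods, their excess cost is at least $b(b-1)$. Thus $b\le1+m\sqrt\xi$, and the schedule has $O(m^{3/4})$ distinct periods.

*Little time is idle.* Delete the stations with $T_i\ge2m$. Compared with the floors, a retained station frees density at most $(T_i-T_i^{\min})/m^2$. A deleted station frees at most $1/m\le4(T_i-T_i^{\min})/m^2$. Since every $a_i\ge1$, the idle fraction is at most $1/m+4\xi$.

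Lemma 1 and Chebyshev's bound $\Pi=\Omega(m/\ln m)$ now give
$$1/m+4\xi=\Omega\big(k/(m\ln m)\big)=\Omega(1/k).$$
As $k=o(m)$, we obtain $\xi=\Omega(1/k)$. ∎

This loss is caused by exact periodicity. A simple random-phase argument, of the kind used in [16], shows what happens without it.

**Proposition 1 (aperiodic wake-ups).** If all $p_i=1$ and the granularity is $R$, there is a disjoint, possibly aperiodic wake pattern that meets the duty budgets in the long run and costs at most $(1+R)J^*$.

*Proof.* Let $U=\sum_l d_l/\tau_l$. Draw independent uniform phases $\varphi_l\in[0,\tau_l)$ and set
$$B(t)=(1-U)t+\sum_l d_l\lceil(t-\varphi_l)/\tau_l\rceil.$$
Start the SPs of station $i$ at $B(\varphi_i+n\tau_i)$, $n\in\mathbb Z$. The function $B$ is nondecreasing and jumps by $d_i$ just after each such argument, so the SPs are almost surely disjoint. Since $B(t)-t$ is bounded, station $i$ wakes at rate $1/\tau_i$.

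Its gaps form a bounded stationary sequence with mean $\tau_i$. Given $\varphi_i$, each other station $l$ independently contributes $d_l$ times a count that has mean $\tau_i/\tau_l$ and takes two adjacent integer values. The variance of a gap is therefore at most $\sum_l d_l^2\tau_i/\tau_l\le R\tau_i^2$. The expected average age is at most $(1+R)\tau_i/2$, and some choice of phases attains the weighted bound. ∎

## V. The Smooth-Lanes Scheduler

It helps to see where a cube root comes from. Rounding periods to $S$ multiples of a common frame costs about $1/S$. Each of these periods may waste one SP in every frame, which costs about $S^2R$. We reduce the second term to nearly $SR$ by combining periods one small prime factor at a time. Several lanes are used because a given base period may have no suitable multiple near a given target.

**Seats and folding.** A *seat* of length $z$ and period $P$ is a set $[\phi,\phi+z)+P\mathbb Z$. It contains $k$ disjoint seats of length $z$ and period $kP$.

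The *profile* of a list of lengths in $(0,2]$ is
$$F(z)=\#\{\text{lengths}\ge z\},\qquad 0<z\le2.$$
The total length of the list is $\int_0^2F$. If $F\le F'$, sorting assigns each member of the first list to its own member of the second that is at least as long. Hence a list with profile $F$ and period $kP$ fits into seats with profile $\lceil F/k\rceil$ and period $P$. We call this *folding by $k$*. It creates no new lengths.

**Parameters.** Fix a rational $\delta\in(0,1/6)$ and an integer $K$. A positive integer is *smooth* if all its prime factors are at most $y$.

*Table I. Parameters.*

| Symbol | Value | Role |
|---|---|---|
| $S,\ m,\ A$ | $K^2,\ K^4,\ K^6$ | number of classes, least target, rate resolution |
| $\varepsilon$ | $\lceil K^{6\delta}\rceil/K^2$ | accuracy |
| $y$ | $(4K^2)^\delta$ | smoothness bound |
| $t$ | least positive integer with $2^t>tS+1$ | largest number of atoms in a tuple |
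| $\Lambda$ | $\lceil\log_2 4A\rceil$ | number of lanes |
| $L$ | $O(\log^3K)$, set in line 3 | number of types |
| $\gamma$ | $1/(4tL\Lambda^2)$ | allowed rejection rate |
| $\Delta$ | $1+t(t+1)$ | rounding error |

The quantities $t,\Lambda,L,1/\gamma,\Delta$ are bounded by fixed powers of $\log K$. Throughout, $K$ is sufficiently large in terms of $\delta$ alone.

**Algorithm 1: Smooth-Lanes**

*Input:* coefficients $a_i$, durations $d_i\le1$ and targets $\tau_i\ge m$ with $\sum_i d_i/\tau_i\le1$.

1. *Form classes.* Let $x_c=m(1+c/S)$ for $0\le c<S$. Round each $(1+\varepsilon)\tau_i$ up to the grid $\{2^jx_c:j\ge0\}$. At each grid value, concatenate SPs into bundles, closing a bundle once its length reaches 1. Pad an unfinished bundle to length 1, and round all bundle lengths up to multiples of $1/S$. For each $c$, fold by 2 from the highest octave down to $j=0$, merging lists along the way. The resulting items are the *jobs of class $c$*.
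2. *Equalize rates.* Represent each job of class $c$ by $\lceil A/x_c\rceil$ *atoms* of the same length. An atom has rate $1/A$, so its density is its length divided by $A$. Add as many *spare* atoms of length 2 as keep the total density at most $1-\varepsilon/6$.
3. *Form types.* Group the non-spare atoms into tuples and types by Lemma 3. The spare atoms form one more type, as singleton tuples. Let $u_j$ be the common total length of a tuple of type $j$, and let $\nu_j$ be the number of such tuples divided by $A$.
4. *Choose the width unit.* Obtain $\omega$ from Lemma 4 and put $g=\Lambda\omega$.
5. *Build a schedule for each integer $n\in[K,2K)$.*
   - (a) Put $W=n\omega$. For $1\le\ell\le\Lambda$, lane $\ell$ is $[(\ell-1)W,\ell W)+\Lambda W\mathbb Z$.
   - (b) Choose integers $r_\ell\in[K,2K)$. Lane $\ell$ then consists of $r_\ell$ bins of width $W$, each recurring with *base period* $q_\ell=gnr_\ell$.
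   - (c) Share every type equally among the lanes. Send a tuple only to lanes whose base period has a smooth multiple just above the target of each of its atoms.
   - (d) Pack the tuples into the bins, so that their atoms become seats. Fold the jobs into these seats.
6. *Return* the cheapest of the $K$ schedules.

Appendix C specifies the choices and roundings in line 5. The types and $\omega$ are fixed before any base period is chosen. This is what allows us to average over $n$.

**Example 1.** Folding the lengths $2,1.8,1.3,1.2$ by 2 gives seats of lengths $2$ and $1.3$. The tuples $\{1.1,1.9\}$ and $\{1.3,1.7\}$ turn four lengths into a single type of length 3. Given types of lengths $1$ and $1.41$, five tuples of the second can replace seven of the first with an error of only $0.05$. Lemma 4 spreads such errors evenly over the bins.

## VI. Approximation Guarantees

The analysis uses three packing lemmas and one arithmetic lemma. Full proofs are in the appendix.

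**Lemma 2 (smooth folding).** For each smooth $s\le X$, let $D_s$ be the profile of a list with period $sq$. All these lists fit together into seats of period $q$ whose profile is at most $\sum_sD_s/s+y\ln X$.

**Lemma 3 (few types).** Any collection of at most $A$ atoms with lengths in $[1,2]\cap S^{-1}\mathbb Z$ can be partitioned into nonempty tuples of at most $t$ atoms. The tuples can be divided into $O(t^2\log A)$ types so that tuples of the same type have equal total length. The construction takes time polynomial in $K$.

**Lemma 4 (lane packing).** Let $u_1,\dots,u_L\in[1,2t]$ and $\nu_j>0$ satisfy $1/2\le\sum_j\nu_ju_j\le1-\varepsilon/6$. There is an $\omega\in[0.9,5t]$ with the following property. For all integers $n,r\in[K,2K)$, any collection with at most $\nu_jn\omega r+\Delta$ pieces of type $j$ and length $u_j$, for each $j$, packs into $r$ bins of width $n\omega$.

Given $g$ and $n$, call $r$ *$\eta$-good for class $c$* if $[x_c,(1+\eta)x_c]$ contains $s\cdot gnr$ for some smooth $s$. The *tolerance* $\eta_c(n)$ is the least $\eta\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ for which all but at most $\gamma K$ of the integers $r\in[K,2K)$ are $\eta$-good.

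**Lemma 5 (small average tolerance).** Let $1\le g\le5t\Lambda$. For every class $c$, we have $\eta_c(n)\le1$ for all integers $n\in[K,2K)$, and
$$\frac1K\sum_{n=K}^{2K-1}\eta_c(n)\le2\varepsilon.$$

**Theorem 2 (upper bound).** Let $K\ge K_0(\delta)$. Suppose the real durations and targets satisfy $\sum_i d_i/\tau_i\le1$ and $\max_i d_i/\min_i\tau_i\le K^{-4}$. Then there are $K$ disjoint TWT schedules, with periods $T_i^{(n)}$, such that every station satisfies
$$T_i^{(n)}\ge\tau_i\ \text{ for all } n,\qquad \frac1K\sum_nT_i^{(n)}\le(1+4\varepsilon)\tau_i.$$
In particular, one of them costs at most $(1+4\varepsilon)\sum_ia_i\tau_i$. For rational data, Smooth-Lanes finds it deterministically in time polynomial in $K$ and the input size.

**Corollary 1 (square-root law).** For every $\delta_0>0$ and all sufficiently small $R$,
$$c\sqrt{\frac R{\ln(1/R)}}\ \le\ \Gamma(R)\ \le\ R^{1/2-\delta_0}.$$
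The same holds for weighted peak AoI.

*Proof.* The lower bound is Theorem 1. For the upper bound, apply Theorem 2 to the relaxed periods with $K=\lfloor R^{-1/4}\rfloor$ and $\delta\le\delta_0/2$. The floors hold because $T_i\ge\tau_i$, and $\varepsilon=O(R^{1/2-3\delta_0/4})$. For computation, first round the water-filling solution [1] up to rationals within a factor $1+\varepsilon$. Both theorems use only that the objective is linear with positive coefficients. ∎

## VII. Conclusion

Under energy budgets, exactly periodic wake-ups lose $R^{1/2+o(1)}$ against the relaxation in the worst case. Equal durations already force this exponent, and arbitrary durations do not worsen it.

Three directions remain open.

- *Simultaneous guarantees.* Theorem 2 controls each station on average over $K$ schedules. We do not know whether one schedule can give every station the same accuracy for arbitrary durations.
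- *Lower-order terms.* The two bounds differ by a factor $R^{-o(1)}$, and our threshold $K_0$ is far too large for deployment.
- *Comparable weights.* The instances in Theorem 1 have a weight ratio that grows as $R\to0$. A bounded ratio may permit a smaller gap.

## Appendix A. Proofs for the Packing Analysis

**Proof of Lemma 2.** Process the smooth $s>1$ in decreasing order. Let $P(s)$ be the largest prime factor of $s$. Fold the current list at $s$ by $P(s)$ and move it to $s/P(s)$, which is also smooth. For each $z$, the ceiling increases $\sum_{s'}D_{s'}(z)/s'$ by at most $P(s)/s\le y/s$. At the end only the list at $s=1$ remains, and $\sum_{2\le s\le X}y/s\le y\ln X$. ∎

**Proof of Lemma 3.** The sunflower lemma [11] states that any family of more than $t!(k-1)^t$ distinct $t$-sets contains $k$ sets whose pairwise intersections all equal one common core.

Suppose $N$ atoms remain. If $N\le2t^2$, remove one atom and make it a type of its own. Otherwise put $k=\lceil N/(2t^2)\rceil\ge2$. The $t$-subsets have at most $tS+1<2^t$ different total lengths. Some total is therefore shared by more than
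$$2^{-t}\binom Nt\ge\Big(\frac N{2t}\Big)^t\ge t!\,(k-1)^t$$
subsets. Take a sunflower among them and delete its core from each member. This leaves $k$ disjoint nonempty tuples of equal total length. Make them a type and remove them.

Each round removes at least a fraction $1/(2t^2)$ of the remaining atoms. There are thus at most $1+2t^2\ln A$ rounds.

The usual proof of the sunflower lemma is efficient here. Dynamic programming can count and find subsets of prescribed cardinality and total length. Use it to build a maximal disjoint subfamily. If this has fewer than $k$ members, one of its at most $t(k-1)$ atoms lies in at least a fraction $1/(t(k-1))$ of the whole family. Find that atom by counting, put it in the core, and recurse with cardinality $t-1$. ∎

**Proof of Lemma 4.** Number the types so that $\nu_1u_1\ge1/(2L)$. Put $B=\lfloor K/(20tL^2)\rfloor$. By Dirichlet's approximation theorem, there are integers $\alpha_j\ge0$ and $1\le\beta_j\le B$ with
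$$|\beta_ju_j-\alpha_ju_1|\le u_1/B.\tag{1}$$
Take $\alpha_1=\beta_1=1$, and define
$$\theta=\sum_j\nu_j\alpha_j/\beta_j,\qquad \omega=(1-\varepsilon/10)/\theta.$$
By (1), $u_1\theta$ is within a factor $1\pm2t/B$ of $\sum_j\nu_ju_j$. Hence $0.9u_1\le\omega\le2.1u_1$ for large $K$.

*Blocks.* Fix $n,r$ and put $W=n\omega$. By adding pieces, assume that type $j$ has exactly $N_j=\lfloor\nu_jWr+\Delta\rfloor\ge\nu_jWr$ of them. We assign integer *nominal sizes* as follows.

- A piece of type 1 has nominal size 1.
- For $j\ge2$, the pieces are grouped into full blocks of $\beta_j$ pieces, each of nominal size $\alpha_j$.
- The leftover pieces of type $j$ form one partial block. Pad it to the next multiple of $u_1$, and take its length divided by $u_1$ as its nominal size.

By (1), a partial block with $b$ pieces has nominal size within 2 of $b\alpha_j/\beta_j$. The total nominal size is therefore
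$$\sum_jN_j\alpha_j/\beta_j+O(L)=(1-\varepsilon/10)nr+O(tL\Delta).$$
This is less than $nr$, since $\varepsilon nr\ge K^{6\delta}$. Add pieces of type 1 until the total is exactly $nr$. As $u_1n\le W/0.9$, the total real length, including padding, is now at most
$$(1-\varepsilon/6)Wr+\varepsilon Wr/9+O(t^2L\Delta)=(1-\varepsilon/18)Wr+O(t^2L\Delta).\tag{2}$$

*Placement.* Deal the full blocks of each type $j\ge2$ to the bins in round-robin order. Put all partial blocks in the first bin. Every block has nominal size at most $3tB$, so the nominal loads differ by at most $6tLB\le0.3n/L$.

At least $\nu_1Wr\ge0.45nr/L$ pieces of type 1 are still unplaced. The mean nominal load is thus at most $n-0.45n/L$, and no nominal load exceeds $n$. Fill every bin to nominal load exactly $n$ with pieces of type 1. This uses all of them.

*Real loads.* The real load of a bin is $nu_1$ plus the sum of the errors $\beta_ju_j-\alpha_ju_1$ of its full blocks. For each $j$, the numbers of full blocks in two bins differ by at most one. By (1), real loads differ by at most $Lu_1/B$. By (2), every real load is at most
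$$(1-\varepsilon/18)W+O\big((t^2L\Delta+t^2L^3)/K\big).$$
This is at most $W$, because $\varepsilon W\ge0.9K^{6\delta-1}$. ∎

## Appendix B. Proof of the Tolerance Bound

We use the following unconditional result [15, Theorem 2]. Fix $\delta>0$, and let $b_1<b_2<\cdots$ be the positive integers with no prime factor above $X^\delta$. Then
$$\sum_{b_k\le X}(b_{k+1}-b_k)^{3/2}=O_\delta(X^{1+\delta}).\tag{3}$$
We take $X=4K^2$, so that the $b_k$ are our smooth numbers.

**Proof of Lemma 5.** Fix $c$ and $\eta\in[\varepsilon,1]$. For integers $v\in[K^2/2,4K^2)$, put $z_v=x_c/(gv)$. Let $Y$ be the set of those $v$ for which $[z_v,(1+\eta/3)z_v]$ contains no smooth number.

*The set $Y$ is small.* The points $z_v$ lie in $[K^2/(4g),4K^2]$ and are at least $1/(16g)$ apart. If $v\in Y$, then $z_v$ lies in a gap between smooth numbers of length at least $K^{6\delta}/(12g)$. By (3), these gaps have total length $O_\delta(g^{1/2}K^{2-\delta})$. Each contains at most $17g$ points per unit of its length. Thus, for large $K$,
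$$|Y|=O_\delta(g^{3/2}K^{2-\delta})\le\gamma^2K^2/4.\tag{4}$$

*Bad pairs give intervals in $Y$.* Put $h=\lfloor\eta K^2/4\rfloor\ge\eta K^2/8$. Suppose that, for a given $n$, the integer $r$ is not $\eta$-good. Then $[z_{nr},(1+\eta)z_{nr}]$ contains no smooth number. For $0\le j<h$,
$$1\le z_{nr-j}/z_{nr}\le(1-\eta/4)^{-1}\le1+\eta/3.$$
Since $(1+\eta/3)^2\le1+\eta$, we get $nr-j\in Y$.

Let $E$ be the set of $n\in[K,2K)$ for which more than $\gamma K$ values of $r$ are not $\eta$-good. Define
$$f(v)=\#\{(n,r,j):n\in E,\ K\le r<2K,\ 0\le j<h,\ nr-j=v\}.$$
We have shown that
$$\sum_{v\in Y}f(v)\ge\gamma Kh|E|.\tag{5}$$

*The intervals overlap little.* Fix $n,n'\in E$ and put $e=\gcd(n,n')$. The difference $nr-n'r'$ is a multiple of $e$, so it has at most $2h/e+1$ possible values in $(-h,h)$. Each value determines $r$ modulo $n'/e$. Since $n'\ge K$, it arises from at most $e$ pairs $(r,r')$. Hence at most $2h+e$ pairs satisfy $|nr-n'r'|<h$. Each admits at most $h$ pairs $(j,j')$ with $nr-j=n'r'-j'$.

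Let $D$ be the largest number of divisors of an integer below $2K$. The standard divisor bound gives $D=K^{o(1)}$. For each $n$,
$$\sum_{n'<2K}\gcd(n,n')\le\sum_{e\mid n}e\cdot\frac{2K}e\le2KD.$$
Therefore
$$\sum_vf(v)^2\le2h|E|\,(h|E|+KD).\tag{6}$$

*Conclusion.* Cauchy–Schwarz with (4)–(6) gives
$$(\gamma Kh|E|)^2\le\frac{\gamma^2K^2}4\cdot2h|E|\,(h|E|+KD).$$
So $h|E|\le KD$, and
$$|E|/K\le8D/(\eta K^2).\tag{7}$$
For $\eta\in(1/2,1]$ this forces $E=\varnothing$, which proves $\eta_c(n)\le1$.

Finally, $\eta_c(n)=\varepsilon+\sum_\eta\eta\,\mathbf 1[\eta_c(n)>\eta]$, where $\eta$ runs over the $O(\log K)$ values $2^k\varepsilon\le1$ with $k\ge0$. By (7), the mean over $n$ is at most $\varepsilon+O(D\log K/K^2)\le2\varepsilon$. ∎

## Appendix C. Proofs for the Approximation Chain

**Proof of Theorem 2.** Scale time so that $\min_i\tau_i=m$. Then all $d_i\le1$.

*Classes and atoms.* After the targets are rounded in line 1, the density is at most $1/(1+\varepsilon)$. The other operations in lines 1–2 have the following effects.

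- Padding unfinished bundles adds at most $\sum_{c,j}1/(2^jx_c)\le2/S$.
- Rounding lengths multiplies the density by at most $1+1/S$.
- Each ceiling in a fold by 2 adds total length at most 1 at the lower octave. Together they add density at most $2/S$.
- Passing to atoms multiplies the density by at most $1+2/S$.

Since $\varepsilon S\to\infty$, the non-spare atoms have density at most $1-\varepsilon/3$. The spare type therefore has rate at least $\varepsilon/13$. The final density lies in $[1/2,1-\varepsilon/6]$, there are at most $A$ atoms, and their lengths lie in $[1,2]\cap S^{-1}\mathbb Z$. Lemmas 3–5 thus apply.

Fix $n$. We will give every job of class $c$ a seat whose period $T$ lies in $[x_c,(1+\eta_c(n))x_c]$. Undoing line 1 then gives period $2^jT$ to each station in that job whose grid value was $2^jx_c$. Consequently,
$$\tau_i\le T_i^{(n)}\le(1+\varepsilon)(1+1/S)(1+\eta_c(n))\tau_i.\tag{8}$$

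*Base periods.* Say that lane $\ell$ *accepts* class $c$ if $r_\ell$ is $\eta_c(n)$-good for $c$. It accepts a tuple if it accepts the class of every atom in it. Spare tuples are always accepted. A tuple is *restricted* if some lane rejects it, and *stranded* if every lane does.

Choose the $r_\ell$ independently and uniformly. A lane rejects a given tuple with probability at most $t\gamma\le1/2$. Hence
$$\#\{\text{stranded tuples}\}+\Lambda\sum_{j=1}^L(\text{fraction of type }j\text{ that is restricted})$$
has expectation at most $A2^{-\Lambda}+L\Lambda^2t\gamma\le1/2$. Fix a choice for which it is below 1. Such a choice can be found by conditional expectations, because each tuple's rejection probability can be computed by enumeration. No tuple is now stranded, and less than a fraction $1/\Lambda$ of each type is restricted.

*Shares.* Give each restricted tuple wholly to a lane that accepts it. No lane receives more than a fraction $1/\Lambda$ of any type in this way. Divide the unrestricted tuples fractionally so that every lane holds exactly that fraction.

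Let $\lambda_{\sigma\ell}$ be lane $\ell$'s share of tuple $\sigma$. Each atom inherits the share of its tuple, and each job takes the average share of its atoms. Let $F_{c\ell}(z)$ be lane $\ell$'s total share of the class-$c$ jobs of length at least $z$. Then $\sum_\ell F_{c\ell}$ is the profile of class $c$, and $F_{c\ell}=0$ unless $\ell$ accepts $c$.

*Seats supplied.* Fix a lane $\ell$, and give tuple $\sigma$ the real multiplicity $q_\ell\lambda_{\sigma\ell}/A$. The multiplicities of type $j$ sum to $q_\ell\nu_j/\Lambda=\nu_jWr_\ell$. A job of class $c$ has at least $A/x_c$ atoms. So, for $0<z\le2$, the total multiplicity of the atoms of length at least $z$ is at least
$$q_\ell\sum_cF_{c\ell}(z)/x_c+\varepsilon Wr_\ell/13,\tag{9}$$
where the last term comes from the spare type.

We now use the Beck–Fiala theorem [13] in matrix form. If a nonnegative matrix has column sums at most $\Delta$, each coordinate of a real vector can be rounded up or down so that every row value changes by at most $\Delta$. Indeed, the rows whose mass on the unrounded coordinates exceeds $\Delta$ are fewer than those coordinates. Move in their common kernel until another coordinate becomes an integer, and repeat. Once a row's remaining mass is at most $\Delta$, its value can change by at most $\Delta$.

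Our matrix has one column per tuple. It has one row per type, indicating membership. It also has one row for each interval in a balanced binary subdivision of the $S+1$ possible lengths, counting the tuple's atoms in that interval. The subdivision has at most $t+1$ levels, so the column sums are at most $1+t(t+1)=\Delta$.

After rounding, type $j$ has at most $\nu_jWr_\ell+\Delta$ tuple copies. By Lemma 4, they fit into the $r_\ell$ bins of the lane. Their atoms become disjoint seats of period $q_\ell$. Each set of lengths of the form $\{\ge z\}$ is a disjoint union of at most $t+1$ intervals of the subdivision. By (9) and $Wr_\ell\ge0.9K^2$, the profile $\Phi_\ell$ of these seats satisfies
$$\Phi_\ell\ge q_\ell\sum_cF_{c\ell}/x_c+K^{6\delta}/15-(t+1)\Delta.\tag{10}$$

*Seats required.* For each class $c$ that lane $\ell$ accepts, choose a smooth $s_{c\ell}$ with
$$x_c\le s_{c\ell}q_\ell\le(1+\eta_c(n))x_c.$$
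Since $\eta_c(n)\le1$ and $q_\ell\ge K^2$, we have $s_{c\ell}\le4K^2$. Request seats of period $s_{c\ell}q_\ell$ with profile $\lceil F_{c\ell}\rceil$.

By Lemma 2, all the requests to lane $\ell$ fit into seats of period $q_\ell$ with profile at most
$$\sum_{c\text{ accepted}}\frac{F_{c\ell}+1}{s_{c\ell}}+y\ln(4K^2)\ \le\ q_\ell\sum_c\frac{F_{c\ell}}{x_c}+4g+y\ln(4K^2).\tag{11}$$
Here we used $1/s_{c\ell}\le q_\ell/x_c$ and $q_\ell S/m\le4g$. The additive term in (11) is $O(K^{2\delta}\log K)$. For large $K$, (11) is therefore at most the right side of (10), and the lane provides every requested seat.

*Assembly.* The profile $\sum_\ell\lceil F_{c\ell}\rceil$ dominates the profile of class $c$. Every job of that class thus receives its own seat, of sufficient length and with period in the required range. The lanes are disjoint, so the schedule is feasible and (8) holds. Averaging (8) over $n$ and applying Lemma 5 gives the factor
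$$(1+\varepsilon)(1+1/S)(1+2\varepsilon)\le1+4\varepsilon.$$

*Running time.* The number of octaves in line 1 is polynomial in the input size. All later steps work on at most $K^6$ atoms. They use enumeration, dynamic programming, sorting and rational linear algebra on instances of size polynomial in $K$. Each offset is recovered by following its station's chain of folds. ∎
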